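# Sharp Sobolev Approximation Rates for Randomized Neural Networks in Unbounded Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an unbounded domain, a trial space must resolve fine scales and the far field with the same budget of unknowns. Wang, Dang, Wang and Guo showed that domain-decomposed tensor-product randomized neural networks can approximate decaying Sobolev functions. Their theorem uses a broken norm, gives no rate, and lets the interface depend on the tolerance. We determine the exact rate. If $u\in H^r(\mathbb R^d)$ decays like $|x|^{-d/2-a}$, then $N$ independently sampled neurons approximate $u$ in the global, unweighted $H^s$ norm with error $O\big(N^{-\frac{a(r-s)}{d(a+r)}}\big)$, without a logarithmic factor in $N$. The activation may be any nonzero function with slightly more smoothness and decay than the target. When derivatives also decay, the rate improves up to the bounded-domain order $N^{-(r-s)/d}$. We prove matching lower bounds, show that an unknown decay exponent costs exactly one logarithm, and derive error estimates for unconstrained least-squares collocation.

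**Keywords.** Randomized neural networks; unbounded domains; optimal approximation rates; domain decomposition; least squares

## 1 Introduction

Solutions of partial differential equations on unbounded domains often decay only algebraically. A discretization must then divide its unknowns between local resolution and spatial extent, and the best convergence order depends on both smoothness and decay. This balance governs the scaling of Hermite spectral methods [12] and appears in the theory of widths of weighted Sobolev classes [21].

Randomized neural networks (RaNNs) sample their hidden parameters and fit only the output layer. On bounded domains their approximation theory is well developed. Optimal Sobolev orders for prescribed parameters are known for ReLU$^k$ networks [16] and for localized activations [2]. Fu and Wang [8] obtain these orders for random sigmoidal networks with logarithmic oversampling, and Ming and Yu [18] prove spectral convergence of the random feature method.

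On unbounded domains, most available rates are measured with a weight that suppresses the far field [1, 19]. In particular, Mao, Shi and Zhou [17] obtain rates that are optimal up to logarithms for ReLU$^k$ least squares in Gaussian-weighted Sobolev spaces. Unweighted $L^p(\mathbb R^d)$ approximation by ReLU networks is considered in [23]. For smooth, rapidly decaying generators such as the Gaussian, unweighted $N$-term rates can be deduced from the constructions of Kyriazis and Petrushev [14] and Hangelbroek and Ron [10]. There, however, the translates and dilates are carefully placed and are selected according to the target.

The closest work is that of Wang, Dang, Wang and Guo [22], who couple a near-field and a far-field tensor-product RaNN across a sphere $|x|=M$. Their Theorems 5.12 and 5.14 show that a function in $H^{s+\varepsilon}$ with algebraic decay of order greater than $d$ can be approximated to any tolerance in a broken $H^s$ norm. The width, the parameter ranges and the coefficient budgets are not estimated in terms of the tolerance. Moreover, the exterior error is controlled by increasing $M$ until both the target and the far-field network are negligible outside the sphere.

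We replace these statements by sharp quantitative ones. Our contributions are the following.

- **Optimal rate.** Consider targets in $H^r$ whose derivatives of order $j\le m$ have $L^2$ tails $O(R^{-a-j})$ outside the ball of radius $R$. With probability $1-\delta$, a network of $N$ neurons drawn from an explicit law attains the global $H^s(\mathbb R^d)$ error
$$
C\left(\frac{\ln(2/\delta)}{N}\right)^{\frac{a+m}{a+r}\cdot\frac{r-s}{d}},
$$
with explicit parameter and coefficient bounds (Theorem 3.6). Every target and activation admitted in [22] receives an algebraic rate, for every fixed interface (Corollary 3.7). For the Gaussian and $m=0$, a rescaling of the uniform sampler of [22] already attains the rate.

- **Lower bounds.** No deterministic or random $N$-dimensional trial space has a better order. Training polynomially bounded hidden parameters gains at most a logarithm. If $a$ is unknown, the optimal order is obtained by replacing $N$ with $N/\ln N$ (Corollary 3.8 and Theorem 3.10).

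- **Computed solutions.** For an elliptic model problem, least squares on $O(N\ln N)$ collocation points attains the optimal $H^2$ order (Theorem 3.11). The stability, tail, quadrature and coefficient-ball hypotheses of [22, Corollary 5.20] are not needed.

The proof builds on three known ideas. We use the wavelet reproducing formula with different analyzing and synthesizing functions [11]. We discretize it by Monte Carlo sampling, as in [7]. We then apply the sampling repeatedly to the residual, a device that goes back to Halton [9] and that Krieg [13] used in multilevel form to obtain optimal recovery from function values. The main new ingredients are a submultiplicative weight on the hidden parameters, whose sublevel sets have exactly the volume allowed by the lower bound, and a norm that controls the sampling error at later levels.

Section 2 fixes the trial spaces, target classes and sampling laws. Section 3 contains the approximation theorem, the lower bounds and the least-squares estimate. Section 4 gives a summary.

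## 2 Randomized Neural Framework on Unbounded Domains

All targets and activations are real. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, and $\widehat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. Constants may depend on the dimension, the activation and the fixed indices introduced below. They never depend on $u,t,n,N$ or $\delta$.

### 2.1 Trial Spaces and Near–Far Decomposition

As in [22], a network has the form
$$
v=\sum_{k=1}^N c_k\phi_{\boldsymbol\theta_k},\qquad 
\phi_{\boldsymbol\theta}(x)=\prod_{j=1}^d\rho(w_jx_j+b_j),\qquad \boldsymbol\theta=((w_j,b_j))_{j=1}^d .
$$
For $M>0$, let $\Omega_1=\{|x|<M\}$, $\Omega_2=\{|x|>M\}$ and $\Gamma=\{|x|=M\}$. A domain-decomposed network is $\chi_1v_1+\chi_2v_2$, where $\chi_l$ is the indicator of $\Omega_l$ and $v_1,v_2$ are networks. For integer $s$, the broken norm is given by $\|v\|_{H^s_{\rm br}}^2=\sum_l\|v\|^2_{H^s(\Omega_l)}$.

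### 2.2 Target Classes and Activations

**Definition 2.1 (Smoothness and decay).** Let $r,a>0$, and let $m$ be an integer with $0\le m\le r$. The space $\mathcal W^{r,m,a}(\mathbb R^d)$ consists of all $u$ with
$$
\|u\|_{r,m,a}:=\|u\|_{H^r(\mathbb R^d)}+\max_{0\le j\le m}\ \sup_{R>0}R^{a+j}\|\nabla^ju\|_{L^2(|x|>R)}<\infty .
$$
The associated exponents are
$$
\kappa=\frac{a+m}{a+r}\in(0,1],\qquad \nu=\kappa r=m+(1-\kappa)a. \tag{2.1}
$$

If $u\in H^r$ and $|u(x)|\le C(1+|x|)^{-d/2-a}$, then $u\in\mathcal W^{r,0,a}$. Thus any decay order greater than $d/2$ is allowed. At the other end of the scale, $(1+|x|^2)^{-d/4-a/2}$ belongs to $\mathcal W^{r,r,a}$ for every integer $r\ge1$.

**Assumption 2.2 (Activation).** The function $\rho$ is not identically zero and belongs to some $\mathcal W^{r',m',a'}(\mathbb R)$ with
$$
\nu':=\min\{\kappa r',\ m'+(1-\kappa)a'\}>\nu .
$$

For $m=0$, it suffices that $r'>r$, $a'>a$ and $m'=0$. Every nonzero Schwartz function, and also $(1+x^2)^{-1}$, satisfies the assumption for all $(r,m,a)$. No moment condition is imposed, and $\widehat\rho$ may have zeros.

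### 2.3 Sampling Laws

Let $n\ge1$ be a real resolution parameter, and let $Y_j\sim U(-1,1)$. We consider two cases. In both, the underlying uniform variables are independent, and $\mathbb P_n$ denotes the resulting law of $\boldsymbol\theta$.

**Case (P): power sampling.** Assumption 2.2 holds, and
$$
w_j=n^\kappa X_j^{\,p},\qquad b_j=nY_j^3,\qquad X_j\sim U(0,1),
$$
where $p$ is any fixed number with
$$
p\ge12\max\left\{\frac{r+1}{\min(a,1/4)},\ \frac{r'+1}{\min(a',1/4)}\right\}. \tag{2.2}
$$

**Case (U): uniform sampling.** Here $m=0$, $\rho$ is a Schwartz function with $\int\rho\ne0$, and
$$
w_j\sim U(-n^\kappa,n^\kappa),\qquad b_j=-n^{1-\kappa}w_jY_j .
$$
This is the second randomization strategy of [22], applied coordinatewise, with the centers spread over $[-n^{1-\kappa},n^{1-\kappa}]^d$.

## 3 Numerical Analysis

### 3.1 Approximation Error

We begin with Case (P). For $\theta=(w,b)\in(0,\infty)\times\mathbb R$, put $f_\theta(x)=w^{1/2}f(wx+b)$. The map $f\mapsto f_\theta$ is unitary on $L^2(\mathbb R)$, and $(f_{\theta'})_\theta=f_{\theta\theta'}$ for the group law
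$$
(w,b)(w',b')=(ww',\,w'b+b').
$$
The measure $d\mu=dw\,db/w$ is left invariant. Set $\alpha=3/p$, $\tau=(\nu+\nu')/2$ and
$$
\sigma(w,b)=\max\Big\{w^{1/\kappa},\ \big((1+|b|)w^{-\alpha}\big)^{1/(1-\alpha\kappa)}\Big\}\ge1 .
$$
The inequalities $1+|w'b+b'|\le(1+|b|)\max\{w',1+|b'|\}$ and $0<(1-\alpha)/(1-\alpha\kappa)\le1/\kappa$ give
$$
\sigma(\theta\theta')\le\sigma(\theta)\sigma(\theta'). \tag{3.1}
$$
The sublevel sets of $\sigma$ are
$$
\Theta_t=\{\sigma\le t\}=\{w\le t^\kappa,\ 1+|b|\le B_w\},\qquad B_w=t\,(w/t^\kappa)^\alpha .
$$
Direct integration shows that
$$
\mu(\Theta_t)\le Ct,\qquad\text{and}\qquad w\le t^\kappa\ \text{ on }\Theta_t. \tag{3.2}
$$

We use the Meyer wavelets [6]. There are real Schwartz functions $\varphi,\psi$, with $\operatorname{supp}\widehat\varphi\subset[-9,9]$ and $\operatorname{supp}\widehat\psi\subset\{1\le|\xi|\le9\}$, such that both
$$
\{\psi_I:I\in\mathcal I\},\quad \mathcal I=2^{\mathbb Z}\times\mathbb Z,
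\qquad\text{and}\qquad
\{\varphi_{(1,\ell)}\}_{\ell\in\mathbb Z}\cup\{\psi_{(2^k,\ell)}\}_{k\ge0,\ \ell\in\mathbb Z}
$$
are orthonormal bases of $L^2(\mathbb R)$. Case (P) uses the first one.

In $d$ variables we take all tensor products $\psi_{\mathbf I}=\psi_{I_1}\otimes\dots\otimes\psi_{I_d}$ and put $\sigma(\mathbf I)=\max_j\sigma(I_j)$. Let $P_t$ be the orthogonal projection onto the finite-dimensional space $V_t=\operatorname{span}\{\psi_{\mathbf I}:\sigma(\mathbf I)\le t\}$, and let $Q_t=\mathrm{Id}-P_t$. Define
$$
\|g\|_{(t)}^2=\sum_{\mathbf I}\max\{1,\sigma(\mathbf I)/t\}^{2\tau}\,|\langle g,\psi_{\mathbf I}\rangle|^2 .
$$
This norm dominates the $L^2$ norm and equals it on $V_t$. We use the same notation in one variable.

The first lemma will be applied to both the target and the activation. For this reason, $\kappa$ is not tied to the other indices in its statement.

**Lemma 3.1 (Near–far truncation).** *Let $\kappa\in(0,1]$ be arbitrary, $\eta=\min(a,1/4)$ and $0<\alpha\le\eta/(4(r+1))$. Let $f\in\mathcal W^{r,m,a}(\mathbb R)$, possibly with values in a Hilbert space. For every $\theta_0$ and $t\ge1$,*
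$$
\sum_{J\in\theta_0\mathcal I,\ \sigma(J)>t}|\langle f,\psi_J\rangle|^2\le C\,t^{-2\min\{\kappa r,\ m+(1-\kappa)a\}}\|f\|_{r,m,a}^2,
$$
*with $C$ independent of $\theta_0$.*

**Proof.** Normalize $\|f\|_{r,m,a}=1$. The family $\{\psi_J:J\in\theta_0\mathcal I\}$ is orthonormal. Its scales $w$ form a geometric sequence of ratio $2$, and at each scale the biases form a translate of $\mathbb Z$. By Bessel's inequality, the scales $w>t^\kappa$ contribute at most
$$
C\int_{|\xi|>t^\kappa}|\widehat f|^2\le Ct^{-2\kappa r}.
$$

Fix a scale $w\le t^\kappa$. Only biases with $1+|b|>B_w$ occur in the sum. Put
$$
z=w/t^\kappa\le1,\qquad R=\frac{B_w}{2w}=\tfrac12t^{1-\kappa}z^{\alpha-1}\ge\tfrac12 .
$$
Let $\chi\in C_c^\infty(-1,1)$ equal $1$ on $[-\frac12,\frac12]$. Split $f=f_0+f_\infty$ with $f_0=\chi(\cdot/R)f$.

*Far part.* The Leibniz rule gives $\|f_\infty^{(m)}\|\le CR^{-a-m}$. Since $\widehat{\psi_{(w,b)}}$ vanishes for $|\xi|<w$,
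$$
\sum_b|\langle f_\infty,\psi_{(w,b)}\rangle|^2\le C(wR)^{-2m}R^{-2a}
\le Ct^{-2m-2(1-\kappa)a}\,z^{2a(1-\alpha)-2\alpha m}.
$$
The exponent of $z$ is at least $a$, because $\alpha\le1/16$ and $\alpha m\le a/4$. Hence the sum over all scales $w\le t^\kappa$ is at most $Ct^{-2m-2(1-\kappa)a}$.

*Near part.* Cauchy–Schwarz on dyadic intervals gives $\|f_0\|_{L^1}\le CR^{1/2-\eta}$. If $|x|\le R$ and $1+|b|>B_w$, then $1+|wx+b|\ge(1+|b|)/2$. Also,
$$
wR^{1-2\eta}\le w^{2\eta}B_w^{1-2\eta}\le w^{2\eta}(1+|b|).
$$
The rapid decay of $\psi$ and the bound $B_w\ge t^{1/2}w^\alpha$ now give, for every $q>0$,
$$
\sum_{1+|b|>B_w}|\langle f_0,\psi_{(w,b)}\rangle|^2
\le C_qw^{2\eta}\sum_{1+|b|>B_w}(1+|b|)^{-2q-2}
\le C_q\,t^{-q}w^{2\eta-2\alpha q}.
$$
For $w\le1$, the choice $q=2r$ yields the bound $Ct^{-2r}w^\eta$. For $w>1$, the choice $q=2r+1/\alpha$ yields $Ct^{-2r}w^{-1}$. Summing over the scales gives $Ct^{-2r}$, which is at most $Ct^{-2\kappa r}$. ∎

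From now on $\kappa$ is given by (2.1), and $0\le s<r$ is fixed.

**Lemma 3.2 (Target and feature bounds).** *In Case (P), for $t\ge1$,*
$$
\|Q_tu\|\le Ct^{-\nu}\|u\|_{r,m,a},\qquad \|Q_tu\|_{H^s}\le Ct^{\kappa s-\nu}\|u\|_{r,m,a}, \tag{3.3}
$$
$$
\|g\|_{H^s}\le Ct^{\kappa s}\|g\|_{(t)}, \tag{3.4}
$$
*and, in one variable,*
$$
\|\rho_\theta\|_{(t)}\le C\max\{1,\sigma(\theta)/t\}^\tau . \tag{3.5}
$$

**Proof.** If $\sigma(\mathbf I)>t$, then $\sigma(I_j)>t$ for some $j$. Regard $u$ as a function of $x_j$ with values in $L^2(\mathbb R^{d-1})$. Since $|x_j|>R$ implies $|x|>R$, its univariate norm is at most $C\|u\|_{r,m,a}$. Lemma 3.1, summed over $j$, gives the first bound in (3.3).

Next, group the expansion of $g$ by the scale vector $(w_1,\dots,w_d)$. The Fourier supports of the groups have bounded overlap. On the support of $\widehat{\psi_{\mathbf I}}$ we have $1+|\xi|\le C\max\{1,w_1,\dots,w_d\}\le C\sigma(\mathbf I)^\kappa$. Therefore
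$$
\|g\|_{H^s}^2\le C\sum_{\mathbf I}\sigma(\mathbf I)^{2\kappa s}|\langle g,\psi_{\mathbf I}\rangle|^2 .
$$
Since $\kappa s<\nu<\tau$, this proves (3.4). It also gives $\|Q_tu\|_{H^s}^2\le C\sum_{i\ge0}(2^it)^{2\kappa s}\|Q_{2^it}u\|^2$, and hence the second bound in (3.3).

Finally, unitarity and (3.1) yield
$$
\sum_{I\in\mathcal I}\sigma(I)^{2\tau}|\langle\rho_\theta,\psi_I\rangle|^2
\le\sigma(\theta)^{2\tau}\sum_{J\in\theta^{-1}\mathcal I}\sigma(J)^{2\tau}|\langle\rho,\psi_J\rangle|^2 .
$$
By Lemma 3.1 for $(r',m',a')$, the last sum is at most $\|\rho\|^2+C\sum_{i\ge0}2^{2i(\tau-\nu')}\le C$. This proves (3.5). ∎

**Lemma 3.3 (Bounded-parameter representation).** *In Case (P), there are a real Schwartz function $\tilde\rho$ and a number $D_0\ge2$ with the following property. For $D\ge D_0$, $t\ge1$ and univariate $f\in V_t$, the function*
$$
Tf=\int_{\Theta_{Dt}}\langle f,\tilde\rho_\theta\rangle\,\rho_\theta\,d\mu(\theta)
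$$
*satisfies*
$$
\|f-Tf\|_{(t)}\le CD^{-1/2}\|f\|,\qquad 
\int_{\Theta_{Dt}}|\langle f,\tilde\rho_\theta\rangle|^2d\mu\le C\|f\|^2, \tag{3.6}
$$
*with $C$ independent of $D$.*

**Proof.** For Schwartz functions $f$ and $\tilde\rho$, Fourier inversion and Plancherel's identity in $b$ give
$$
\begin{aligned}
\Big(\int_{\mathbb R}\langle f,\tilde\rho_{(w,b)}\rangle\rho_{(w,b)}\,db\Big)^{\wedge}(\xi)
&=\widehat f(\xi)\,\widehat\rho(\xi/w)\,\overline{\widehat{\tilde\rho}(\xi/w)},\\
\int_{\mathbb R}|\langle f,\tilde\rho_{(w,b)}\rangle|^2db
&=\frac1{2\pi}\int|\widehat f(\xi)|^2\,|\widehat{\tilde\rho}(\xi/w)|^2d\xi .
\end{aligned}\tag{3.7}
$$
Since $\rho$ is real and nonzero, $\widehat\rho$ is a nonzero element of $L^2(0,\infty)$. We may thus choose a real $\tilde\rho$ with $\widehat{\tilde\rho}\in C_c^\infty(\mathbb R\setminus\{0\})$ and
$$
\int_0^\infty\widehat\rho(\xi)\,\overline{\widehat{\tilde\rho}(\xi)}\,\frac{d\xi}{\xi}=1 .
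$$
By conjugate symmetry, the corresponding identity holds on the negative half-line. Integrating the second identity in (3.7) against $dw/w$ proves the second bound in (3.6).

Put $h(\theta)=\langle\psi,\tilde\rho_\theta\rangle$. This function vanishes unless $C_0^{-1}\le w\le C_0$, for some $C_0\ge1$, and it decays rapidly in $b$, uniformly in $w$. The first identity in (3.7) gives $\psi=\int h(\theta)\rho_\theta\,d\mu$. By left invariance,
$$
\psi_I=\int h(\theta')\rho_{I\theta'}\,d\mu(\theta')=\int\langle\psi_I,\tilde\rho_\theta\rangle\rho_\theta\,d\mu(\theta).
$$

Let $I=(w,\ell)\in\Theta_t\cap\mathcal I$. Suppose that $\theta'=(w',b')$ lies in the support of $h$ and that $|b'|\le D^{1/2}B_w$. If $D_0$ is large enough, then $ww'\le(Dt)^\kappa$ and
$$
1+|w'\ell+b'|\le(C_0+D^{1/2})B_w\le D^{1-\alpha\kappa}(w')^\alpha B_w=(Dt)^{1-\alpha\kappa}(ww')^\alpha .
$$
Hence $I\theta'\in\Theta_{Dt}$. For all $\theta'$, (3.1) and (3.5) give $\|\rho_{I\theta'}\|_{(t)}\le C\sigma(\theta')^\tau$. It follows that
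$$
\|\psi_I-T\psi_I\|_{(t)}\le C\int_{|b'|>D^{1/2}B_w}|h|\,\sigma^\tau d\mu\le CD^{-1/2}B_w^{-1}.
$$
At scale $w$ there are at most $2B_w$ indices $I\in\Theta_t$, and there are none if $B_w<1$. The numbers $B_w$ form a geometric sequence of ratio $2^\alpha$. Thus
$$
\sum_{I\in\Theta_t\cap\mathcal I}\|\psi_I-T\psi_I\|_{(t)}^2\le CD^{-1}\sum_{w:\,B_w\ge1}B_w^{-1}\le CD^{-1}.
$$
Cauchy–Schwarz gives the first bound in (3.6). ∎

In Case (U) we change these objects as follows. We use the second Meyer basis, still writing its elements as $\psi_I$, and set $\tau=2\nu$ and
$$
\sigma(w,b)=\max\{1,\ w^{1/\kappa},\ |b/w|^{1/(1-\kappa)}\},\qquad
\Theta_t=\{(t/2)^\kappa<w\le t^\kappa,\ |b/w|\le t^{1-\kappa}\}.
$$
The objects $V_t$, $P_t$, $Q_t$ and $\|\cdot\|_{(t)}$ are defined from $\sigma$ as before. In terms of the center $y=-b/w$ we have $d\mu=dw\,dy$, so (3.2) still holds.

**Lemma 3.4 (Representation for uniform sampling).** *In Case (U), the estimates (3.3) and (3.4) hold, the estimate (3.5) holds for $w\ge1$, and the conclusion of Lemma 3.3 holds.*

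**Proof.** Put $L=t^{1-\kappa}$. Every basis element has scale $w\ge1$. By rapid decay, for each $k$,
$$
\sum_{I=(w,b),\ |b|>wL}\|\psi_I\|^2_{L^2(|x|\le L/2)}\le C_kL^{-k}.
$$
Splitting a univariate function $f$ at $|x|=L/2$ and using Bessel's inequality, we obtain
$$
\|Q_tf\|^2\le C\int_{|\xi|>t^\kappa}|\widehat f|^2+2\|f\|^2_{L^2(|x|>L/2)}+C_kL^{-k}\|f\|^2 . \tag{3.8}
$$
Since $\nu=\kappa r=(1-\kappa)a$, this estimate replaces Lemma 3.1, and (3.3) and (3.4) follow as in Lemma 3.2.

Now let $w\ge1$ and $t\ge4^{1/(1-\kappa)}\sigma(\theta)$. The center of $\rho_\theta$ then lies in $[-L/4,L/4]$, and $t^\kappa/w\ge(t/\sigma(\theta))^\kappa$. As $\rho$ is a Schwartz function, (3.8) gives $\|Q_t\rho_\theta\|\le C(\sigma(\theta)/t)^{3\nu}$. Dyadic summation yields $\sum_I\sigma(I)^{2\tau}|\langle\rho_\theta,\psi_I\rangle|^2\le C\sigma(\theta)^{2\tau}$, which implies (3.5).

Because $\widehat\rho(0)\neq0$, there is a real Schwartz function $\tilde\rho$ with $\widehat\rho\,\overline{\widehat{\tilde\rho}}=1/(\kappa\ln2)$ near the origin. Every $f\in V_t$ has Fourier support in $[-9t^\kappa,9t^\kappa]$. For large $D$, (3.7) therefore gives
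$$
f=\int_{(Dt/2)^\kappa}^{(Dt)^\kappa}\int_{\mathbb R}\langle f,\tilde\rho_{(w,b)}\rangle\rho_{(w,b)}\,db\,\frac{dw}w ,
$$
as well as the second bound in (3.6). The part of this integral omitted from $Tf$ has $|y|>(Dt)^{1-\kappa}\ge2L$. There, $\|\rho_\theta\|_{(t)}\le C|y|^{\tau/(1-\kappa)}$. Moreover, $|\langle\psi_I,\tilde\rho_\theta\rangle|\le C_k|y|^{-k}$ whenever $\sigma(I)\le t$, since both scales are at least $1$ and the centers are at least $|y|/2$ apart. Using $\dim V_t\le Ct$ and taking $k$ large, we find
$$
\|f-Tf\|_{(t)}\le C_k\,t^{1/2}(Dt)^\kappa\|f\|\int_{|y|>(Dt)^{1-\kappa}}|y|^{\tau/(1-\kappa)-k}dy\le CD^{-1/2}\|f\| .\qquad∎
$$

The rest of the argument is the same in both cases. Sampling the integral $Tf$ with $O(t^d)$ neurons gives only a small constant relative error. The next lemma shows that this suffices, because each level corrects the errors of the preceding ones. Put
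$$
\mathcal C_n=\sum_{0\le k\le\log_2n}2^{k\left(d(1+\kappa)/2-\nu\right)} .
$$

**Lemma 3.5 (Multilevel finite-sum approximation).** *In either case, let $n,H\ge1$, and let $\mathbb Q$ be a probability law for $\boldsymbol\theta$ such that*
$$
\sum_{k\ge0}\big(\mu|_{\Theta_{2^{-k}n}}\big)^{\otimes d}\le H\,\mathbb Q . \tag{3.9}
$$
*Let $u\in\mathcal W^{r,m,a}(\mathbb R^d)$ and $0<\delta<1$. Draw $N\ge CH\ln(2/\delta)$ parameters independently from $\mathbb Q$. With probability at least $1-\delta$, there is a network $v=\sum_kc_k\phi_{\boldsymbol\theta_k}$ with*
$$
\|u-v\|_{H^s(\mathbb R^d)}\le Cn^{-\kappa(r-s)}\|u\|_{r,m,a},\qquad 
\sum_k|c_k|\le C\,\mathcal C_n\|u\|_{r,m,a}. \tag{3.10}
$$
*Only parameters in $\bigcup_{k\ge0}\Theta_{2^{-k}n}^d$ have nonzero coefficients.*

**Proof.** *Step 1: one level.* Set $\varepsilon=2^{-\nu-1}(1-2^{\nu-\tau})$. Write
$$
\Phi_{\boldsymbol\theta}=\bigotimes_j\rho_{\theta_j}=\Big(\prod_jw_j\Big)^{1/2}\phi_{\boldsymbol\theta},\qquad 
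g_f(\boldsymbol\theta)=\Big\langle f,\bigotimes_j\tilde\rho_{\theta_j}\Big\rangle .
$$
The $d$-variate norm $\|\cdot\|_{(t)}$ is dominated by the Hilbert tensor product of the univariate norms, because a maximum of numbers $\ge1$ is at most their product. The space $V_t$ is also a tensor product. Hence (3.5) and (3.6) give, for $f\in V_t$ and $\boldsymbol\theta\in\Theta_{Dt}^d$,
$$
\|f-T^{\otimes d}f\|_{(t)}\le\big((1+CD^{-1/2})^d-1\big)\|f\|,\qquad
\int_{\Theta_{Dt}^d}g_f^2\,d\mu^{\otimes d}\le C\|f\|^2,\qquad
\|\Phi_{\boldsymbol\theta}\|_{(t)}\le CD^{d\tau}.
$$
Let $\Pi$ be a Poisson process on $\Theta_{Dt}^d$ with intensity $\lambda\mu^{\otimes d}$, and put
$$
Sf=\lambda^{-1}\sum_{\boldsymbol\theta\in\Pi}g_f(\boldsymbol\theta)\Phi_{\boldsymbol\theta}.
$$
This compound Poisson sum has mean $T^{\otimes d}f$ and variance $\lambda^{-1}\int g_f^2\|\Phi_{\boldsymbol\theta}\|_{(t)}^2d\mu^{\otimes d}$. Choosing first $D$ and then $\lambda\ge1$ large, we obtain
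$$
\mathbb E\|f-Sf\|_{(t)}^2\le\varepsilon^2\|f\|^2\qquad\text{for all }t\ge1,\ f\in V_t. \tag{3.11}
$$
The constants $D$ and $\lambda$ are now fixed. By (3.2) and Cauchy–Schwarz, the coefficients of $Sf$ with respect to the features $\phi_{\boldsymbol\theta}$ satisfy
$$
\mathbb E\sum_{\boldsymbol\theta\in\Pi}|c_{\boldsymbol\theta}|\le(Dt)^{\kappa d/2}\int_{\Theta_{Dt}^d}|g_f|\,d\mu^{\otimes d}\le Ct^{d(1+\kappa)/2}\|f\|. \tag{3.12}
$$

*Step 2: residual correction.* If $n<D$, take $v=0$. Otherwise put $t_k=2^{k-K}n/D$ for $0\le k\le K$, with $K$ chosen so that $1\le t_1<2$. Let $S_1,\dots,S_K$ be the operators of Step 1 at levels $t_1,\dots,t_K$, built from independent processes. Define
$$
e_0=u,\qquad e_k=e_{k-1}-S_kP_{t_k}e_{k-1},\qquad \zeta_k=(\mathrm{Id}-S_k)P_{t_k}e_{k-1}.
$$
Then $v=u-e_K$ is a network. Since $e_k=Q_{t_k}e_{k-1}+\zeta_k$ and the spaces $V_t$ are nested,
$$
e_k=Q_{t_k}u+\sum_{1\le j<k}Q_{t_k}\zeta_j+\zeta_k .
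$$
The definition of the norms gives $\|Q_{t_k}\zeta_j\|_{(t_k)}\le2^{-(k-j)\tau}\|\zeta_j\|_{(t_j)}$. Put $E_k=(\mathbb E\|e_k\|^2)^{1/2}$. As $S_j$ is independent of $e_{j-1}$, (3.11) and Minkowski's inequality imply
$$
\big(\mathbb E\|e_k-Q_{t_k}u\|_{(t_k)}^2\big)^{1/2}\le\varepsilon\sum_{j=1}^k2^{-(k-j)\tau}E_{j-1}. \tag{3.13}
$$

By (3.3), there is $A=C\|u\|_{r,m,a}$ such that $\|u\|\le A$ and $\|Q_tu\|\le At^{-\nu}$ for $t\ge1$. We claim that $E_k\le2At_k^{-\nu}$. This holds for $k=0$ because $t_0<1$. If it holds for all indices below $k$, the right-hand side of (3.13) is at most
$$
2^{\nu+1}\varepsilon At_k^{-\nu}\sum_{i\ge0}2^{-i(\tau-\nu)}=At_k^{-\nu}.
$$
Adding $\|Q_{t_k}u\|$ proves the claim. Now (3.3), (3.4) and (3.13) with $k=K$ bound the error, while (3.12) bounds the coefficients:
$$
\mathbb E\|u-v\|_{H^s}\le CAn^{\kappa s-\nu},\qquad
\mathbb E\sum|c_{\boldsymbol\theta}|\le C\sum_{k=1}^Kt_k^{d(1+\kappa)/2}E_{k-1}\le CA\,\mathcal C_n. \tag{3.14}
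$$

*Step 3: independent samples.* Let $N_0=\lceil8\lambda H\rceil$. Take an infinite independent sequence with law $\mathbb Q$ and an independent Poisson variable $Z$ of mean $N_0/8$. The first $Z$ samples form a Poisson process of intensity $(N_0/8)\mathbb Q$. By (3.9), this intensity dominates the sum of the $K$ intensities used in Step 2. Independent marking therefore splits the process into those $K$ independent processes and a remainder.

By Markov's inequality, each of the following events has probability at most $1/8$: that $Z>N_0$, that the error exceeds eight times its bound in (3.14), and that the coefficient sum does so. Thus, with probability at least $1/2$, the first $N_0$ samples carry a network satisfying (3.10). The existence of such a network depends on these samples only, and not on $Z$ or the marks. Using $\lceil\log_2(1/\delta)\rceil$ disjoint batches of size $N_0$ completes the proof. ∎

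We can now prove the main result.

**Theorem 3.6 (Optimal random-parameter $H^s$ approximation).** *Assume Case (P) or Case (U), and let $0\le s<r$. Let $u\in\mathcal W^{r,m,a}(\mathbb R^d)$, $n\ge1$ and $0<\delta<1$. Draw*
$$
N\ge Cn^d\ln(2/\delta)
$$
*hidden parameters independently from $\mathbb P_n$. With probability at least $1-\delta$, they carry a network $v$ satisfying (3.10). In particular, for $N\ge C\ln(2/\delta)$ and the largest admissible $n$,*
$$
\|u-v\|_{H^s(\mathbb R^d)}\le C\left(\frac{\ln(2/\delta)}N\right)^{\frac{(a+m)(r-s)}{d(a+r)}}\|u\|_{r,m,a}.
$$
*In Case (P), every neuron with a nonzero coefficient satisfies*
$$
n^{\kappa-p/3}\le|w_j|\le n^\kappa,\qquad|b_j|\le n. \tag{3.15}
$$

**Proof.** By Lemma 3.5, it suffices to verify (3.9) with $H=Cn^d$. The law $\mathbb P_n$ is a product, and $\sum_k\mu_k^{\otimes d}\le(\sum_k\mu_k)^{\otimes d}$ for positive measures $\mu_k$. We may therefore assume $d=1$.

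In Case (U), the sets $\Theta_{2^{-k}n}$ are disjoint, and on their union $d\mathbb P_n/d\mu=1/(4n)$.

In Case (P), put $z=w/n^\kappa$. On $\Theta_n$ we have $1+|b|\le nz^{3/p}$. This implies (3.15), and also
$$
\frac{d\mathbb P_n}{d\mu}=\frac{z^{1/p}\,|b/n|^{-2/3}}{6pn}\ge\frac{z^{-1/p}}{6pn}.
$$
A point of $\Theta_{2^{-k}n}$ satisfies $z\le2^{-k\kappa}$. Hence each point of $\Theta_n$ lies in at most $1+\kappa^{-1}\log_2(1/z)\le Cz^{-1/p}$ of these sets. ∎

The coefficient budget $\mathcal C_n$ grows at most polynomially. If $\nu>d(1+\kappa)/2$, it is bounded independently of the accuracy. For $m=r$ the order is $N^{-(r-s)/d}$, as on a bounded domain, however small $a$ is.

We next specialize to the hypotheses of [22, Assumptions 5.5 and 5.6], of which only a part is needed.

**Corollary 3.7 (Bounded-parameter approximation with a fixed interface).** *Let $s\in\mathbb N_0$ and $\varepsilon_C,\epsilon_f>0$. Let $u\in H^{s+\varepsilon_C}(\mathbb R^d)$ satisfy $|u(x)|\le C_f(1+|x|)^{-d-\epsilon_f}$. Let $0\not\equiv\rho\in C^{s+1}(\mathbb R)$ satisfy $|\rho^{(j)}(x)|\le C_\rho(1+|x|)^{-k_\rho}$ for $j\le s+1$, where $k_\rho>1/2$. Choose*
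$$
s<r\le s+\varepsilon_C,\quad r<s+1,\qquad 0<a\le\tfrac d2+\epsilon_f,\quad a<k_\rho-\tfrac12 .
$$
*If $\rho$ is a Schwartz function, one may instead take $r=s+\varepsilon_C$ and $a=d/2+\epsilon_f$. Then, for every $M>0$ and $0<\varepsilon_A\le\|u\|_{r,0,a}$, the following hold with*
$$
n=C\big(\|u\|_{r,0,a}/\varepsilon_A\big)^{\frac{a+r}{a(r-s)}}
$$
*and constants independent of $M$.*

1. *There are networks $v_1,v_2$ of width at most $Cn^d$, satisfying (3.15) and the coefficient bound in (3.10), such that $\|u-\chi_1v_1-\chi_2v_2\|_{H^s_{\rm br}}\le\varepsilon_A$ and all jumps across $\Gamma$ vanish.*
2. *If each subnetwork has at least $Cn^d\ln(2/\delta)$ parameters drawn independently by power sampling, the same accuracy is attainable with probability at least $1-\delta$.*
3. *If the parameters are uniform on the set (3.15), as in [22, Theorem 5.14], then $Cn^{d(2+p/3)}\ln(2/\delta)$ samples suffice.*

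**Proof.** We have $u\in\mathcal W^{r,0,a}$ and $\rho\in\mathcal W^{s+1,0,k_\rho-1/2}$, so Assumption 2.2 holds. For a Schwartz activation it holds for all indices. Part 1 follows from Theorem 3.6 with $\delta=1/2$ and $v_1=v_2=v$. For part 2, apply the theorem to each subnetwork with failure probability $\delta/2$.

For part 3, the univariate uniform law has $\mu$-density at least $n^{-1-p/3}/4$ on $\Theta_n$. At most $1+\log_2n\le2n$ of the sets $\Theta_{2^{-k}n}$ are nonempty. Thus (3.9) holds with $H=(8n^{2+p/3})^d$. ∎

The law $\mathbb P_n$ depends on $\kappa$, but this dependence can be removed. Let $\overline{\mathbb P}_n$ be the law under which each neuron first draws $i$ uniformly from $\{0,\dots,\lceil\log_2n\rceil\}$ and then takes $w_j=2^iX_j^p$ and $b_j=nY_j^3$.

**Corollary 3.8 (Unknown smoothness and decay).** *For every triple $(r,m,a)$ for which Assumption 2.2 and (2.2) hold, and every $0\le s<r$, the estimates (3.10) hold with probability at least $1-\delta$ under $\overline{\mathbb P}_n$, provided that $N\ge Cn^d\ln(2n)\ln(2/\delta)$. For fixed $\delta$, one law thus gives the order $(N/\ln N)^{-\kappa(r-s)/d}$ on all these classes.*

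*If $\rho$ is a Schwartz function and $r,m,s$ are fixed, then $p$ and $C$ can be chosen uniformly for $a$ in a compact subinterval of $(0,\infty)$.*

**Proof.** Choose $i$ with $n^\kappa\le2^i<2n^\kappa$. Comparing densities gives $\mathbb P_n\le C\ln(2n)\,\overline{\mathbb P}_n$. Hence (3.9) holds with $H=Cn^d\ln(2n)$.

For the last statement, take $r'=m'=\lceil r\rceil+1$ and $a'=1$, so that $\nu'-\nu\ge\kappa$. The constants in Lemmas 3.1–3.3 and 3.5 and in Theorem 3.6 depend on $a$ only through positive lower and upper bounds for $a$, $\kappa$ and $\nu'-\nu$. ∎

**Remark 3.9 (Non-decaying activations).** The theorem cannot extend to $\rho=\tanh$ when $d\ge2$. If the hidden parameters have a joint density, then almost surely no nonzero network lies in $L^2(\Omega_2)$. Indeed, the limit of such a network as $x_1\to+\infty$ must vanish, so
$$
\sum_kc_k\operatorname{sign}(w_{1,k})\prod_{j\ge2}\tanh(w_{j,k}x_j+b_{j,k})\equiv0 .
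$$
As functions of $x_2$, the summands have poles with real parts $-b_{2,k}/w_{2,k}$. These are almost surely distinct, so every $c_k$ is zero.

### 3.2 Lower Bounds

Let $s<r$ be a nonnegative integer. We identify a broken Sobolev function with the array of its piecewise derivatives of order at most $s$. This embeds $H^s(\mathbb R^d)$ and the spaces $H^s_{\rm br}$, for all $M$, isometrically into one Hilbert space $\mathcal H$ of $L^2$ arrays. A *trial space* is any random subspace $\mathcal S\subset\mathcal H$ of dimension at most $N$ whose law does not depend on the target. This covers every activation, sampling law and interface radius. Let $\mathcal B_a$ be the unit ball of $\mathcal W^{r,m,a}(\mathbb R^d)$.

The proof below uses the standard disjoint-bump construction from the theory of widths.

**Theorem 3.10 (Sharpness).** *There are constants $c>0$, independent of $N$ and $\mathcal S$, such that the following hold.*

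1. *For every trial space, there is $u\in\mathcal B_a$ such that, with probability at least $1/2$,*
$$
\operatorname{dist}_{\mathcal H}(u,\mathcal S)\ge cN^{-\kappa(r-s)/d}.
$$
2. *Let $m<r$ and $0<a_1<a_2$, and let $N$ be sufficiently large. For every trial space, there are $a\in[a_1,a_2]$ and $u\in\mathcal B_a$ such that, with probability at least $1/2$,*
$$
\operatorname{dist}_{\mathcal H}(u,\mathcal S)\ge c\,(N/\ln N)^{-\kappa(a)(r-s)/d}.
$$
3. *Let $\rho\in C^{s+1}$ have bounded derivatives of orders $0,\dots,s+1$, and fix $q\ge1$. For sufficiently large $N$, there is $u\in\mathcal B_a$ whose distance is at least $c(N\ln N)^{-\kappa(r-s)/d}$ from every domain-decomposed network with at most $N$ neurons, arbitrary $M$, and weights, biases and coefficients bounded by $N^q$.*

*In each case $u$ may be chosen to satisfy $|u(x)|\le(1+|x|)^{-d/2-a}$.*

**Proof.** For an integer $n\ge1$, put $L=n^{1-\kappa}$ and $h=n^{-\kappa}$. Divide $[L,2L]^d$ into $n^d$ cubes $x_i+[0,h]^d$. Fix a nonzero $\omega\in C_c^\infty((0,1)^d)$. For signs $\epsilon_i=\pm1$, set
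$$
u_\epsilon=c_0h^rL^{-d/2}\sum_i\epsilon_i\,\omega\big((x-x_i)/h\big).
$$
The supports are disjoint, so $\|\nabla^ju_\epsilon\|=c_0h^{r-j}\|\nabla^j\omega\|$ for all $j$. Interpolation gives $\|u_\epsilon\|_{H^r}\le Cc_0$. By (2.1), $L^{a+j}h^{r-j}=n^{j-m}\le1$ for $j\le m$. Hence, for small $c_0$, each $u_\epsilon$ lies in $\mathcal B_a$ and has the stated pointwise decay. After normalizing the bumps, we can write
$$
u_\epsilon=A_nn^{-d/2}\sum_i\epsilon_ig_i,\qquad A_n\ge cn^{-\kappa(r-s)},
$$
where the $g_i$ are orthonormal in $\mathcal H$.

Let $P_{\mathcal S}$ be the orthogonal projection onto $\mathcal S$, and suppose that
$$
\sum_i\mathbb E\|P_{\mathcal S}g_i\|_{\mathcal H}^2\le n^d/4. \tag{3.16}
$$
Averaging over the signs gives a deterministic $\epsilon$ with $\mathbb E\|P_{\mathcal S}u_\epsilon\|_{\mathcal H}^2\le A_n^2/4$. By Markov's inequality, $\operatorname{dist}_{\mathcal H}(u_\epsilon,\mathcal S)\ge A_n/\sqrt2$ with probability at least $1/2$.

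*Part 1.* For any orthonormal family, the sum in (3.16) is at most $N$. Take $n=\lceil(4N)^{1/d}\rceil$.

*Part 2.* Take $n=\lceil(C_1N/\ln N)^{1/d}\rceil$ with $C_1\ge1$. Since $m<r$, the function $\kappa(a)$ is continuous and strictly increasing. For large $N$, at least $c_1\ln N$ powers of $4$ therefore have the form $L=n^{1-\kappa(a)}$ with $a\in[a_1,a_2]$, where $c_1>0$ does not depend on $C_1$. The corresponding cubes $[L,2L]^d$ are disjoint, so all their bumps together form an orthonormal family. For one of these cubes, the sum in (3.16) is at most $N/(c_1\ln N)$. This gives (3.16) once $C_1\ge4/c_1$.

*Part 3.* Take $n=\lceil(C_1N\ln N)^{1/d}\rceil$, so that $n\le N^2$ for large $N$. Consider the map $v\mapsto(\langle v,g_i\rangle_{\mathcal H})_i\in\mathbb R^{n^d}$, which does not increase distances. It depends only on the restriction of $v$ to $[L,2L]^d$, so we may assume $M\le2\sqrt d\,N^2$.

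The networks in question are then described by $2N(2d+1)+1$ polynomially bounded parameters. Changing each parameter by at most $\Delta\le1$ changes the image by at most $N^C\Delta^{1/2}$, where the square root comes from moving the interface. Since $A_n\ge cN^{-2r}$, the image is covered by $\exp(C_2N\ln N)$ balls of radius $A_n/4$, with $C_2$ independent of $C_1$.

On the other hand, a greedy selection and Hoeffding's inequality give at least $e^{n^d/8}$ sign vectors with pairwise Hamming distances at least $n^d/4$. The images of the corresponding $u_\epsilon$ are at least $A_n$ apart. If $C_1>8C_2$, one of them has distance at least $A_n/2$ from every center of the covering. That target has distance at least $A_n/4$ from every network. ∎

Parts 1 and 2 match Theorem 3.6 and Corollary 3.8, respectively, up to constants.

### 3.3 Least-Squares Collocation Error

Consider the equation
$$
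\mathcal Gu^*:=-\nabla\cdot(\beta\nabla u^*)+\gamma u^*=f\quad\text{in }\mathbb R^d,
$$
where $\beta\in W^{1,\infty}$ and $\gamma\in L^\infty$ are bounded below by positive constants. By the Lax–Milgram theorem and difference quotients, $\mathcal G:H^2(\mathbb R^d)\to L^2(\mathbb R^d)$ is an isomorphism [3].

Let $\mathcal S$ be spanned either by one network of width $N$, or by two subnetworks of width $N$ with a fixed interface. In the first case put $\mathcal Rv=\mathcal Gv$ and $\Xi=\mathbb R^d$. In the second case put
$$
\mathcal Rv=(\mathcal G_{\rm br}v,\ [v],\ [\partial_{\mathbf n}v])\in L^2(\Xi).
$$
Here $\mathcal G_{\rm br}$ acts piecewise, $[v]=v_1-v_2$ on $\Gamma$, the normal $\mathbf n$ points into $\Omega_2$, and $\Xi$ is the disjoint union of $\mathbb R^d$ and two copies of $\Gamma$. With $F=\mathcal Ru^*$, which involves only the data $f$, the quantity $\|\mathcal Rv-F\|_{L^2(\Xi)}^2$ is the practical loss of [22].

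We discretize this loss by the weighted sampling of Cohen and Migliorati [5], which builds on [4] and was applied to random-feature residuals by Linghu and Wang [15]. Let $g_1,\dots,g_J$ be an orthonormal basis of $\mathcal R\mathcal S$, so that $J\le2N$. Draw $x_1,\dots,x_{N_c}\in\Xi$ independently from the density $\varrho=J^{-1}\sum_ig_i^2$. Let $u_\rho$ minimize
$$
\sum_{q=1}^{N_c}\frac{|\mathcal Rv(x_q)-F(x_q)|^2}{\varrho(x_q)}
$$
over all $v\in\mathcal S$, with no constraint on the coefficients.

**Theorem 3.11 (Error of the computed solution).** *Let $u^*\in\mathcal W^{r,m,a}$ with $r>2$. Sample the hidden parameters as in Theorem 3.6 with $s=2$, and let $N_c\ge16N(\ln(2N/\delta)+1/\delta)$. With probability at least $1-4\delta$, the single-network solution satisfies*
$$
\|u_\rho-u^*\|_{H^2(\mathbb R^d)}\le Cn^{-\kappa(r-2)}\|u^*\|_{r,m,a}.
$$
*For two subnetworks, the same bound holds with the same probability for*
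$$
\|u_\rho-u^*\|_{L^2(\mathbb R^d)}+\|u_\rho-u^*\|_{H^2(\{\operatorname{dist}(x,\Gamma)>\ell\})},
$$
*where $\ell>0$ is fixed. The constants may also depend on $\beta,\gamma,M$ and $\ell$.*

**Proof.** Let $F^\perp$ be the component of $F$ orthogonal to $\mathcal R\mathcal S$. By the trace theorem, $\|\mathcal Rv\|\le C\|v\|_{H^2_{\rm br}}$. Theorem 3.6 therefore gives
$$
\|F^\perp\|\le Cn^{-\kappa(r-2)}\|u^*\|_{r,m,a}
$$
with probability at least $1-2\delta$. Condition on the hidden parameters, and write $\mathcal Ru_\rho-F=\sum_i\xi_ig_i-F^\perp$. The normal equations read $\mathbf G\xi=\mathbf z$, where
$$
\mathbf G_{ij}=\frac1{N_c}\sum_q\frac{g_ig_j}{\varrho}(x_q),\qquad 
\mathbf z_i=\frac1{N_c}\sum_q\frac{g_iF^\perp}{\varrho}(x_q).
$$

The matrix $\mathbf G$ has expectation $\mathrm{Id}$ and is a sum of independent positive semidefinite matrices of norm $J/N_c$. For such a sum, the matrix Chernoff inequality [20] states that
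$$
\mathbb P\big(\lambda_{\min}(\mathbf G)\le1/2\big)\le Je^{-N_c/(8J)},
$$
and this is at most $\delta$. Also, $\mathbb E\mathbf z=0$ and $\mathbb E|\mathbf z|^2\le(J/N_c)\|F^\perp\|^2$. Thus $|\mathbf z|^2\le\|F^\perp\|^2/8$ with probability at least $1-\delta$. On these events, the error $e=u_\rho-u^*$ satisfies $\|\mathcal Re\|^2\le\frac32\|F^\perp\|^2$. For a single network, the result follows because $\mathcal G$ is an isomorphism.

For two subnetworks, let $g=\mathcal G^{-1}e\in H^2(\mathbb R^d)$. Green's formula on $\Omega_1$ and $\Omega_2$ gives
$$
\|e\|^2=\langle\mathcal G_{\rm br}e,g\rangle+\int_\Gamma\beta\big([\partial_{\mathbf n}e]\,g-[e]\,\partial_{\mathbf n}g\big)\,ds
\le C\|\mathcal Re\|\,\|g\|_{H^2}\le C\|\mathcal Re\|\,\|e\| .
$$
Finally, let $\chi$ be a smooth cutoff that vanishes near $\Gamma$ and equals $1$ at distance greater than $\ell$ from it. Then
$$
\|\chi e\|_{H^2}\le C\|\mathcal G(\chi e)\|\le C\big(\|\mathcal G_{\rm br}e\|+\|e\|_{H^1(\operatorname{supp}\nabla\chi)}\big)\le C\big(\|\mathcal G_{\rm br}e\|+\|e\|\big),
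$$
where the last step is Caccioppoli's inequality. ∎

## 4 Summary

We determined the approximation order of tensor-product RaNNs on $\mathbb R^d$ in unweighted Sobolev norms. On $\mathcal W^{r,m,a}$ it is $N^{-(a+m)(r-s)/(d(a+r))}$, and independent sampling attains it without logarithmic loss. No trial space of the same dimension does better, and adaptation to an unknown decay exponent replaces $N$ by exactly $N/\ln N$. The result holds for every fixed near–far interface and carries over to a computable least-squares solution.

Some limitations remain. As in [22], the probability statement concerns each fixed target. If the activation is rougher or decays more slowly than Assumption 2.2 requires, Corollary 3.7 still gives an algebraic rate, but we do not claim that this rate is sharp. The exponent $p$ and the constants have not been optimized. Physical boundaries, time-dependent problems and the conditioning of the discrete system in the feature basis are not treated.
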